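\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Error Bounds and Constraint Qualifications\\ of Almost Every Nonconvex System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which error bounds a nonconvex constraint system in $\R^n$ has at all feasible points for almost every right-hand side, when neither Sard's theorem nor semialgebraic geometry applies. For arbitrary lower semicontinuous inequalities, every H\"older exponent below $1/n$ is valid, and an integral test describes all valid moduli. The number $1/n$ is also the threshold for powers of the residual to satisfy the Fr\'echet basic constraint qualification (BCQ). For quasiconvex functions the optimal exponent is $2/(n+1)$. For systems of inequalities and fewer than $n$ equalities, we find the optimal exponent at every order of smoothness $k\geq1$. In particular, with inequalities and one equality it is $\min\{1/n,\,k/(n-k)^2\}$ for $k<n$.
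\end{abstract}

\section{Introduction}

Constraint qualifications and error bounds both express that the functions defining a feasible set describe its geometry faithfully. The former lead to multiplier rules, and the latter to exact penalties, stability estimates and convergence rates.

Let $\phi$ be a continuous convex function and $S:=\{x:\phi(x)\leq0\}$. The basic constraint qualification (BCQ) and the $\tau$-strong BCQ at $\bar x\in\bd(S)$ are, respectively,
\begin{equation}\label{bcq}
N(S,\bar x)\subset[0,+\infty)\partial\phi(\bar x)
\quad\text{and}\quad
N(S,\bar x)\cap\B\subset[0,\tau]\partial\phi(\bar x),
\end{equation}
where $\B$ is the closed unit ball. Lewis and Pang \cite{LP} showed that a local error bound implies BCQ. Zheng and Ng \cite{ZN} proved that it is equivalent to strong BCQ at all nearby boundary points with a common constant. Hu \cite{Hu} measured the gap between the two conditions by the end set of $\partial\phi(\bar x)$. Wei and Yao \cite{WY} formulated \eqref{bcq} for a lower semicontinuous function, with Fr\'echet and with Clarke normals and subgradients, and extended Hu's theorem to that setting. Related criteria for Lipschitz and H\"older error bounds can be found in \cite{KLYZ,LMY}.

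These results compare conditions at a given point, and they leave open how often the conditions hold. We study this question for the system
\begin{equation}\label{sys}
g_i(x)\leq c_i\ \ (1\leq i\leq m),\qquad h_j(x)=b_j\ \ (1\leq j\leq p),\qquad x\in\R^n,
\end{equation}
with solution set $S=S(c,b)$ and residual
$$
R(x):=\max\big\{0,\ \max_i\,(g_i(x)-c_i),\ \max_j|h_j(x)-b_j|\big\}.
$$
The system has an \emph{error bound with exponent} $\theta\in(0,1]$ at $\bar x\in S$ if, for some $\tau>0$,
\begin{equation}\label{eb}
d(x,S)\leq\tau R(x)^\theta\quad\text{for all $x$ near $\bar x$}.
\end{equation}

Two kinds of generic results are known. For sufficiently smooth data, Sard's theorem gives linear independence of the active gradients for almost every $(c,b)$, and hence \eqref{eb} with $\theta=1$. This goes back to Spingarn and Rockafellar \cite{SR}. For semialgebraic or definable data, generic regularity follows from Ioffe's Sard theorem \cite{Io}; see Bolte, Hochart and Pauwels \cite{BHP} and also \cite{DIL}. By Whitney's example \cite{Wh}, regular values need not be generic without such assumptions. Clarke's theorem on generic calmness \cite{Cl} does apply to nonsmooth inequalities, but it concerns the minimizers of one fixed objective and gives no error bound.

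Our aim is to show that generic error bounds survive the failure of Sard's theorem and to find their exact exponents. In the generality of \cite{WY}, that is, for lower semicontinuous inequalities, we prove that \eqref{eb} holds for almost every $c$, at all feasible points and with every $\theta<1/n$. This is sharp, both for error bounds and for the Fr\'echet BCQ of the inequality $R^\theta\leq0$.

Equalities change the answer. Let $\Theta$ be the supremum of those $\theta\in(0,1]$ such that every system \eqref{sys} of H\"older class $\cC^k$ satisfies \eqref{eb} at all feasible points for almost every $(c,b)$, with $\sup\emptyset:=0$. Let $n\geq2$, $0\leq p<n$, $m+p\geq1$, $k\geq1$ and $\nu:=\min\{n,n-p+1\}$. Our main result, Theorem \ref{main}, is the formula
\begin{equation}\label{formula}
\Theta=\begin{cases}
1 & \text{if } k\geq\nu,\\[2pt]
1/n & \text{if $k<\nu$, and $p=0$ or $(m,p)=(0,1)$},\\[2pt]
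\min\{1/n,\ k/(n-k)^2\} & \text{if } k<\nu,\ p=1,\ m\geq1,\\[2pt]
1/\nu & \text{if } (\nu+1)/2\leq k<\nu,\ p\geq2,\\[2pt]
0 & \text{if } k<(\nu+1)/2,\ p\geq2.
\end{cases}
\end{equation}
The first line is the classical one. To our knowledge, the other four are new.

The positive result for inequalities rests on an elementary counting argument, modelled on Khintchine's theorem in Diophantine approximation. The main difficulty is the third line of \eqref{formula}. There we use Yomdin's method of polynomial approximation \cite{Y1,Y2} and a count of deep components of sublevel sets, of the kind studied in \cite{BPP}. Most of our counterexamples are built on nested cubes, following the idea of Whitney \cite{Wh} and Kaufman \cite{Ka}.

Section 2 collects notation and tools. Section 3 treats lower semicontinuous and quasiconvex inequalities. Section 4 treats systems with equalities and proves \eqref{formula}. Section 5 contains closing remarks.

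\section{Preliminaries}

We work in Euclidean space $\R^n$ with $n\geq2$. Lebesgue measure is written $|\cdot|$, and $\mathbf 1:=(1,\dots,1)\in\R^m$. Cubes have sides parallel to the axes and are closed unless otherwise stated. Dyadic cubes have side $2^{-j}$ with $j\geq0$, and $3Q$ is the cube concentric with $Q$ with three times its side. The letter $C$ denotes constants that may change from line to line.

For real $k\geq1$ put $l:=\lceil k\rceil-1$. A map is of class $\cC^k$ if it has $l$ derivatives and those of order $l$ are locally H\"older with exponent $k-l$. Thus $\cC^1$ means locally Lipschitz and $\cC^2$ means locally $C^{1,1}$.

For a closed set $S$ and $x\in S$, the Fr\'echet normal cone is
$$
\hat N(S,x):=\{v:\langle v,y-x\rangle\leq o(\|y-x\|)\text{ for }y\in S\}.
$$
The Clarke normal cone $N_c(S,x)$ is the closed convex hull of all limits of $v_i\in\hat N(S,x_i)$ with $x_i\to x$ in $S$. For a lower semicontinuous $\phi$ finite at $x$, the subdifferentials $\hat\partial\phi(x)$ and $\partial_c\phi(x)$ consist of those $v$ for which $(v,-1)$ lies in the corresponding normal cone to the epigraph at $(x,\phi(x))$. One has $v\in\hat\partial\phi(x)$ exactly when $\phi(y)\geq\phi(x)+\langle v,y-x\rangle+o(\|y-x\|)$; see \cite{RW}. As in \cite{WY}, the Fr\'echet and Clarke versions of \eqref{bcq} use $(\hat N,\hat\partial)$ and $(N_c,\partial_c)$, respectively.

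We use three known results. The first two are due to Moreira \cite{Mo} and Yomdin \cite{Y1}; see also \cite[Theorems 1.1 and 2.3]{FKR}.

\begin{lemma}\label{sard}
Let $F:\R^n\to\R^q$ be of class $\cC^k$ with $k>1$, and let $0\leq s<\min\{n,q\}$ be an integer. If $n-s\leq k(q-s)$, then $F(\{x:\operatorname{rank}\nabla F(x)\leq s\})$ is Lebesgue null in $\R^q$.
\end{lemma}

\begin{lemma}\label{yomdin}
Let $P$ be a polynomial on $\R^n$ of degree at most $l$, let $Q$ be a cube of side $\delta$, and let $s>0$. Then $\{P(x):x\in Q,\ \|\nabla P(x)\|\leq s\}$ can be covered by at most $C(n,l)$ intervals of length $s\delta$.
\end{lemma}

\begin{lemma}\label{hardt}
Let $P$ be the maximum of $m$ polynomials on $\R^n$ of degree at most $l$, and let $Q$ be a cube. Then the set of local minimizers of $P|_Q$ has at most $C(n,m,l)$ connected components.
\end{lemma}

Indeed, by the Tarski--Seidenberg theorem these sets form a semialgebraic family parametrized by $Q$ and the coefficients. Such a family has finitely many topological types \cite[Section 9.3]{BCR}.

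We next describe the construction behind our examples. Given integers $M_j\geq2$ and numbers $\lambda_j\in(0,1)$, a \emph{tree of cubes} is formed as follows. Its root $Q_0:=[0,1]^n$ has generation $0$. Each cube of generation $j-1$ is cut into $M_j^n$ equal cells. Some of these cells, possibly none, are shrunk about their centres by the factor $\lambda_j$ and become its children. Cubes of generation $j$ have side $\delta_j:=\lambda_j\delta_{j-1}/M_j$, where $\delta_0=1$. Put
$$
\gamma_j:=\tfrac12\min\{\delta_j,\ \delta_{j-1}/M_j-\delta_j\}.
$$
For $Q$ of generation $j\geq1$, let $Q^-$ be its parent and let $Q^*$ be the concentric open cube of side $\delta_j+2\gamma_j$. The cubes $Q^*$ of one generation are disjoint, $Q^*\subset Q^-$, and $Q$ is at distance at least $\gamma_j$ from the complement of $Q^-$.

\begin{lemma}\label{tree}
Attach a value $a_Q\in\R^q$ to each cube of a tree. Suppose that $\|a_Q-a_{Q^-}\|\leq\alpha_j$ in generation $j$ and that $\sum_j\alpha_j<\infty$. Then there is $F:\R^n\to\R^q$ such that:
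\begin{itemize}
\item[\rm(i)] $F(y)=a_Q$ if $y\in Q$ and $y\notin\tilde Q^*$ for every child $\tilde Q$ of $Q$;
\item[\rm(ii)] $F(y)$ lies on the segment $[a_Q,a_{Q^-}]$ if $y\in Q^*\setminus Q$;
\item[\rm(iii)] $F(y)=\lim_ja_{Q_j}$ if $y$ lies in an infinite chain $Q_0\supset Q_1\supset\cdots$ of the tree;
\item[\rm(iv)] $F$ is of class $\cC^k$ whenever $\sum_j\alpha_j\gamma_j^{-k}<\infty$.
\end{itemize}
Every $y\in Q_0$ falls under one of {\rm(i)--(iii)}.
\end{lemma}

\begin{proof}
For $Q$ of generation $j\geq1$, take a smooth $\chi_Q:\R^n\to[0,1]$ that equals $1$ on $Q$, is supported in $Q^*$, and satisfies $\|\nabla^i\chi_Q\|\leq C_i\gamma_j^{-i}$ for all $i$. Let $F_j$ be the sum of $(a_Q-a_{Q^-})\chi_Q$ over generation $j$, and set $F:=a_{Q_0}+\sum_jF_j$. The sum telescopes along the cubes containing $y$, which gives (i)--(iii).

The supports within a generation are disjoint, so $\|\nabla^iF_j\|\leq C_i\alpha_j\gamma_j^{-i}$. Interpolating between $i=l$ and $i=l+1$ bounds the $\cC^k$ norm of $F_j$ by $C\alpha_j\gamma_j^{-k}$. This gives (iv).
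\end{proof}

By an \emph{ordered tree} we mean a tree in which all cells are used and the children of each cube are ordered. Put $I_{Q_0}:=[0,1]$. Inductively, cut $I_Q$ into equal closed intervals, one for each child of $Q$, and assign them to the children in increasing order. Apply Lemma \ref{tree} with $a_Q:=\max I_Q$ and $\alpha_j:=|I_{Q^-}|$. The resulting function $\phi$ satisfies $\phi(Q)\subset I_Q$. Each irrational $r\in(0,1)$ determines a chain $(Q_j)$ with $r\in\operatorname{int}I_{Q_j}$. Its intersection is a point $x_r$ with $\phi(x_r)=r$.

\section{Error bounds and constraint qualifications for inequalities}

Here $p=0$ in \eqref{sys}. For a single function $\phi$ we write $S_r:=\{x:\phi(x)\leq r\}$.

\subsection{Error bounds and BCQ for lower semicontinuous functions}

The first theorem identifies the moduli that are valid for almost every right-hand side.

\begin{theorem}\label{lsc}
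Let $\psi:(0,+\infty)\to(0,+\infty)$ be nondecreasing.
\begin{itemize}
\item[\rm(i)] Suppose that $\int_0^1\psi(t)t^{-n-1}dt<\infty$. Let $g_1,\dots,g_m:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous. Then for almost every $c\in\R^m$ and every $\bar x\in\bd(S)$,
$$
\lim_{x\to\bar x,\ x\notin S}\frac{R(x)}{\psi(d(x,S))}=+\infty.
$$
\item[\rm(ii)] Suppose that the integral diverges. There is a function $\phi$, independent of $\psi$ and of class $\cC^k$ for all $k<n$, such that for almost every $r\in(0,1)$ some $\bar x\in\bd(S_r)$ satisfies $\phi(\bar x)=r$ and
$$
\liminf_{x\to\bar x,\ x\notin S_r}\frac{\phi(x)-r}{\psi(d(x,S_r))}=0.
$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix an integer $T\geq1$ and put $\eps_j:=T\psi(2\sqrt n\,2^{-j})$. The hypothesis gives $\sum_j2^{nj}\eps_j<\infty$. For a dyadic cube $Q\subset[-T,T]^n$ of side $2^{-j}$, let
$$
U_Q:=\{c:g(x)\leq c\text{ for some }x\in Q\},\qquad E_Q:=(U_Q-\eps_j\mathbf 1)\setminus U_Q.
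$$
The set $U_Q$ is closed, and $U_Q+\R^m_+=U_Q$. Hence for each $c^0$ the set $\{t:c^0+t\mathbf 1\in E_Q\}$ is an interval of length at most $\eps_j$. Fubini's theorem gives $|E_Q\cap[-T,T]^m|\leq C\eps_j$. There are $C2^{nj}$ cubes of side $2^{-j}$. By the Borel--Cantelli lemma, almost every $c\in[-T,T]^m$ lies in only finitely many of the sets $E_Q$.

Fix such a $c$, and let $x\in[-T,T]^n$ with $d(x,S)>0$ sufficiently small. Choose $j$ with $\sqrt n\,2^{-j}<d(x,S)\leq2\sqrt n\,2^{-j}$, and a cube $Q\ni x$ as above of side $2^{-j}$. Then $Q\cap S=\emptyset$, so $c\notin U_Q$. Since $c\notin E_Q$, also $c+\eps_j\mathbf 1\notin U_Q$. Thus $R(x)>\eps_j\geq T\psi(d(x,S))$. As $T$ is arbitrary, (i) follows.

(ii) Take the ordered tree with $M_j=3$ and $\lambda_j=1-(j+1)^{-2}$, in which the central child always comes first. Put $D:=3^n$. Then
$$
\delta_j\geq3^{-j}/2,\qquad\gamma_j\geq3^{-j}(j+1)^{-2}/4,\qquad\alpha_j=D^{1-j}.
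$$
Hence the associated $\phi$ is of class $\cC^k$ for all $k<n$. By Lemma \ref{tree}(iii), its value at the centre of a cube $Q$ is $\min I_Q$.

Put $\psi_j:=\psi(3^{-j}/4)$. Since $\sum_jD^j\psi_j=\infty$, there are $w_j\in(0,1]$ with $w_j=o(D^j\psi_j)$ and $\sum_jw_j=\infty$. Choose integers $t_j\geq1$ with $w_j/D\leq D^{-t_j}<w_j$. Let $E_j$ be the set of irrational $r\in(0,1)$ whose $j$th digit in base $D$ is $0$ and whose next $t_j$ digits are $D-1$. Then $\sum_j|E_j|=\sum_jD^{-1-t_j}=\infty$.

Any two of the events $E_j$ are disjoint or independent. So the variance of the number of events among $E_1,\dots,E_J$ that occur is at most its mean. By Chebyshev's inequality, almost every $r$ lies in infinitely many $E_j$.

For $r\in E_j$, let $x_j$ be the centre of the sibling $Q$ that immediately follows $Q_j$. Then $\phi>r$ on $Q$, so $d(x_j,S_r)\geq\delta_j/2\geq3^{-j}/4$. On the other hand,
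$$
0<\phi(x_j)-r=\min I_Q-r\leq D^{-j-t_j}=o(\psi_j).
$$
Since $x_j\in Q_{j-1}$, these points converge to $\bar x:=x_r$.
\end{proof}

The choices $\psi(t)=t^n/\log^2(2+1/t)$ and $\psi(t)=t^n$ give the following corollary.

\begin{corollary}\label{holder}
For almost every right-hand side, a finite system of lower semicontinuous inequalities in $\R^n$ has an error bound with every exponent $\theta<1/n$ at every feasible point. The statement is false for $\theta=1/n$, even for one inequality that is of class $\cC^k$ for all $k<n$.
\end{corollary}

\begin{remark}
A supremum of lower semicontinuous functions is lower semicontinuous. Thus Corollary \ref{holder} covers infinite systems $g_t(x)\leq r$ and matrix inequalities $G(x)\preceq rI$ with $G$ continuous, for almost every $r\in\R$. Finite dimension is essential. On an infinite-dimensional Banach space, the examples can be composed with bounded linear surjections onto $\R^n$ for every $n$, so no exponent is valid for all Lipschitz functions.
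\end{remark}

We turn to the constraint qualifications of \cite{WY}. The set $S_r$ is also the solution set of $\phi_{r,\theta}(x)\leq0$, where $\phi_{r,\theta}:=(\max\{\phi-r,0\})^\theta$.

\begin{theorem}\label{cq}
\begin{itemize}
\item[\rm(i)] Let $\phi:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous. For almost every $r$, all $\theta\in(0,1/n)$ and all $\bar x\in\bd(S_r)$,
$$
\hat N(S_r,\bar x)=\hat\partial\phi_{r,\theta}(\bar x)\quad\text{and}\quad N_c(S_r,\bar x)\subset\partial_c\phi_{r,\theta}(\bar x).
$$
In particular, $\phi_{r,\theta}\leq0$ satisfies the Fr\'echet and Clarke $\tau$-strong BCQ for every $\tau>0$.
\item[\rm(ii)] There is $\phi$, of class $\cC^k$ for all $k<n$, with the following property. For every irrational $r\in(0,1)$ there is $\bar x\in\bd(S_r)$ at which $\phi_{r,\theta}\leq0$ fails the Fr\'echet BCQ for every $\theta>1/n$, and $\phi-r\leq0$ fails both the Fr\'echet and the Clarke BCQ.
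\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{lsc}(i) with $\psi(t)=t^n/\log^2(2+1/t)$. For almost every $r$, we get $\phi_{r,\theta}(x)/d(x,S_r)\to+\infty$ as $x\to\bar x$ outside $S_r$. Let $v\in\hat N(S_r,\bar x)$. Comparing $x$ with a nearest point of $S_r$ gives
$$
\langle v,x-\bar x\rangle\leq\|v\|\,d(x,S_r)+o(\|x-\bar x\|)\leq\phi_{r,\theta}(x)+o(\|x-\bar x\|).
$$
So $v\in\hat\partial\phi_{r,\theta}(\bar x)$. The reverse inclusion holds because $\phi_{r,\theta}=0$ on $S_r$.

The same equality is trivial at interior points of $S_r$. Hence every limit of Fr\'echet normals at points $x_i\to\bar x$ belongs to $\partial_c\phi_{r,\theta}(\bar x)$. This set is closed and convex, so it contains $N_c(S_r,\bar x)$. The last assertion follows because both normal sets are cones.

(ii) Take the ordered tree with $M_j=2^j$ and $\lambda_j=1/(4j)$. Order the children so that the last coordinates of their centres are nondecreasing. Then
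$$
\delta_j=\frac{2^{-j(j+1)/2}}{4^jj!},\qquad\gamma_j=\frac{\delta_j}2,\qquad\alpha_j=2^{-nj(j-1)/2}.
$$
Both $\log\alpha_j/\log\gamma_j$ and $\log\alpha_j/\log\gamma_{j+1}$ tend to $n$. In particular, the associated $\phi$ is of class $\cC^k$ for all $k<n$, and so it is continuously differentiable.

Let $\bar x:=x_r$, with chain $(Q_j)$. Each $y\in Q_0\setminus\{\bar x\}$ lies in $Q_{j-1}\setminus Q_j$ for some $j$, and $j\to\infty$ as $y\to\bar x$. We have $|\phi(y)-r|\leq\alpha_j$ and $\|y-\bar x\|\geq\gamma_{j+1}$. Thus $|\phi(y)-r|^\theta=o(\|y-\bar x\|)$ for $\theta>1/n$. It follows that $\hat\partial\phi_{r,\theta}(\bar x)=\{0\}$ and $\nabla\phi(\bar x)=0$.

Suppose in addition that $\phi(y)\leq r$. By Lemma \ref{tree}, $y\in Q^*$ for a sibling $Q$ preceding $Q_j$, since elsewhere in $Q_{j-1}\setminus Q_j$ one has $\phi\geq\max I_{Q_j}>r$. The centres of $Q$ and $Q_j$ differ by at least $4j\delta_j$ in some coordinate, and that of $Q$ is not higher in the last coordinate. Therefore
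$$
y_n-\bar x_n\leq\tfrac32\delta_j\quad\text{and}\quad\|y-\bar x\|\geq(4j-\tfrac32)\delta_j.
$$
So $(0,\dots,0,1)\in\hat N(S_r,\bar x)$. Hence $\bar x\in\bd(S_r)$, and all the stated qualifications fail.
\end{proof}

\begin{remark}
If $\phi$ is of class $\cC^n$, almost every $r$ is a regular value by Lemma \ref{sard}. Both strong BCQs for $\phi-r\leq0$ then hold at each boundary point. Theorem \ref{cq}(ii) shows that even the Fr\'echet BCQ needs the full smoothness of Sard's theorem in order to be generic.
\end{remark}

\subsection{Error bounds for quasiconvex functions}

Local convexity of the solution set improves the exponent, and the optimal value is then attained.

\begin{theorem}\label{qc}
\begin{itemize}
\item[\rm(i)] Let $\phi:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous. For almost every $r$, the inequality $\phi\leq r$ has an error bound with exponent $2/(n+1)$ at every $\bar x\in S_r$ that has a neighbourhood $U$ with $S_r\cap U$ convex. For quasiconvex $\phi$ this covers all feasible points.
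\item[\rm(ii)] For each $\theta>2/(n+1)$ there is a lower semicontinuous quasiconvex $\phi$ such that, for every irrational $r\in(0,1)$, the error bound with exponent $\theta$ fails at some point of $S_r$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a closed ball $K$ with rational centre and radius, put $V_K(t):=|(S_t\cap K)+\B|$. These countably many functions are bounded and nondecreasing, so almost every $r$ is a point of differentiability of all of them. For such $r$, there are constants $C_K$ with $V_K(t)-V_K(r)\leq C_K(t-r)$ for all $t>r$.

Choose $K\subset U$ with $\bar x\in\operatorname{int}K$. Let $x\in K$ satisfy $\|x-\bar x\|\leq1$ and $r<\phi(x)<+\infty$. Let $z$ be the projection of $x$ onto the convex set $S_r\cap K$, and put $\delta:=\|x-z\|\in(0,1]$ and $u:=(x-z)/\delta$. The cap
$$
\{y\in x+\B:\langle u,y-x\rangle>1-\delta\}
$$
lies in $(S_{\phi(x)}\cap K)+\B$ and misses $(S_r\cap K)+\B$. It has height $\delta$ and base radius at least $\sqrt\delta$. Hence
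$$
d(x,S_r)^{(n+1)/2}\leq\delta^{(n+1)/2}\leq C\big(V_K(\phi(x))-V_K(r)\big)\leq CC_K(\phi(x)-r).
$$

(ii) Take an integer $M\geq2$ so large that $L:=2M$ and $D:=M^{n+1}$ satisfy $D^\theta>L^2$. Identify the digits $0,\dots,D-1$ with the pairs
$$
(a,v)\in\{0,\dots,M^2-1\}\times\{0,\dots,M-1\}^{n-1},
$$
in such a way that $a$ is a nondecreasing function of the digit. For a sequence $\omega$ of digits $\omega_j=(a_j,v_j)$, $j\geq1$, set
$$
r(\omega):=\sum_j\omega_jD^{-j},\qquad u(\omega):=\sum_jv_jL^{-j},\qquad\zeta(\omega):=\tfrac12\sum_ja_jL^{-2j},
$$
and $x(\omega):=(u(\omega),\,\zeta(\omega)-\|u(\omega)\|^2)\in\R^n$. The affine function
$$
f_\omega(u,t):=\zeta(\omega)+\|u(\omega)\|^2-2\langle u(\omega),u\rangle-t
$$
is $\sqrt n$-Lipschitz and vanishes at $x(\omega)$. If $\omega'$ and $\omega$ first differ at place $i$ and $\omega_i'<\omega_i$, then
\begin{equation}\label{sep}
f_\omega(x(\omega'))=\zeta(\omega)-\zeta(\omega')+\|u(\omega)-u(\omega')\|^2\geq L^{-2i}/8.
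\end{equation}
Indeed, the digits after place $i$ change $\zeta$ by at most $L^{-2i}/8$ and each coordinate of $u$ by at most $L^{-i}/2$. Moreover, either $a_i'<a_i$, or $a_i'=a_i$ and $v_i'\neq v_i$.

For $r\in[0,1]$ let $K_r$ be the convex hull of $\{x(\omega):r(\omega)\leq r\}$. By compactness of the sequence space and Carath\'eodory's theorem, $K_r$ is compact and $K_r=\bigcap_{s>r}K_s$ for $r<1$. Hence $\phi(x):=\inf\{r\in[0,1]:x\in K_r\}$ is lower semicontinuous and quasiconvex, with $S_r=K_r$ for $r\in[0,1]$.

Let $r=r(\bar\omega)$ be irrational. For infinitely many $j$ we can raise the $j$th digit of $\bar\omega$ by one; call the result $\omega^j$. Any $\omega'$ with $r(\omega')\leq r$ first differs from $\omega^j$ at a place $i\leq j$, and has the smaller digit there. By \eqref{sep},
$$
d(x(\omega^j),S_r)\geq L^{-2j}/(8\sqrt n),\qquad\text{while}\qquad\phi(x(\omega^j))-r\leq D^{-j}.
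$$
Since $x(\omega^j)\to x(\bar\omega)\in S_r$ and $D^\theta>L^2$, the error bound fails at $x(\bar\omega)$.
\end{proof}

\section{Error bounds for systems with equalities}

With equalities, the solution set is no longer monotone in the right-hand side. For one equality $h=b$ we use connectedness instead: $h$ maps each component of the set defined by the inequalities onto an interval. We therefore begin by counting such components. The argument adapts the polynomial approximation used in \cite{BPP,Y2}.

\begin{lemma}\label{count}
Let $1\leq k<n$, let $g_1,\dots,g_m$ be of class $\cC^k$, and put $G:=\max_ig_i$. Fix a cube $K$ and $T>0$. For a cube $Q\subset K$ of side $\delta$ and for $\eta\in(0,1]$, let $\mathcal N(t)$ be the number of connected components of $Q\cap\{G\leq t\}$ that meet $\{G\leq t-\eta\}$. Then $\mathcal N$ is dominated on $[-T,T]$ by a Borel function with integral at most
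$$
C(1+\delta^n\eta^{1-n/k}),
$$
where $C$ is independent of $Q$ and $\eta$.
\end{lemma}

\begin{proof}
Order the points of $Q$ lexicographically by $(G(x),x_1,\dots,x_n)$. Every nonempty compact subset then has a least element. For $s>0$ let $W(x,s)$ be the component of $Q\cap\{G\leq G(x)+s\}$ containing $x$. Let $Z(s)$ be the set of those $x$ that are least in $W(x,s)$. It decreases as $s$ grows. We claim that
\begin{equation}\label{Z}
\#Z(s)\leq C(1+\delta^ns^{-n/k}).
\end{equation}

By Taylor's formula, $Q$ can be cut into at most $C(1+\delta^ns^{-n/k})$ cubes $Q'$ on each of which $|G-P|\leq s/2$, where $P$ is a maximum of $m$ polynomials of degree at most $l$. Fix $Q'$. For $x\in Z(s)\cap Q'$, let $V_x$ be the component of $Q'\cap\{P\leq P(x)\}$ containing $x$, and let $z_x$ minimize $P$ on $V_x$. This sublevel set is semialgebraic, so $V_x$ is relatively open in it. Hence $z_x$ is a local minimizer of $P|_{Q'}$.

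A function on $Q'$ has only countably many local minimum values. Thus $P$ is constant on each component $\Gamma$ of its set of local minimizers. Suppose that $x,y\in Z(s)\cap Q'$, that $x$ strictly precedes $y$, and that $z_x,z_y\in\Gamma$. On the connected set $V_x\cup\Gamma\cup V_y$ we have
$$
G\leq\max\{P(x),P(y)\}+s/2\leq G(y)+s.
$$
So $x\in W(y,s)$, which contradicts $y\in Z(s)$. Lemma \ref{hardt} now bounds $\#(Z(s)\cap Q')$, and \eqref{Z} follows.

Let $|t|\leq T$, and let $x$ be the least element of a component counted by $\mathcal N(t)$. Then $s\leq t-G(x)<2s$ for some $s=2^i\eta$ with $i\geq0$ and $s\leq T+\max_K|G|$. For this $s$ we have $x\in Z(s)$. Hence $\mathcal N$ is dominated by the sum, over these $s$ and over $x\in Z(s)$, of the characteristic functions of $[G(x),G(x)+2s]$. By \eqref{Z} and $k<n$, the integral of this sum is at most
$$
C\sum_s\big(s+\delta^ns^{1-n/k}\big)\leq C(1+\delta^n\eta^{1-n/k}).\qedhere
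$$
\end{proof}

The central estimate concerns one equality and any number of inequalities. Given $\sigma$, call a dyadic cube $Q$ of side $\delta$ \emph{bad} for $(c,b)$ if
$$
\min_QR\leq\delta^\sigma\quad\text{and}\quad3Q\cap S(c,b)=\emptyset.
$$

\begin{proposition}\label{one}
Let $p=1$, $m\geq1$ and $1\leq k<n$. Let $g_1,\dots,g_m,h$ be of class $\cC^k$, and let $\sigma>\max\{n,(n-k)^2/k\}$. Then for almost every $(c,b)$, each bounded set contains only finitely many bad cubes. For every such $(c,b)$, system \eqref{sys} has an error bound with exponent $1/\sigma$ at all feasible points.
\end{proposition}

\begin{proof}
We first derive the error bound from the finiteness assertion. Let $x\notin S$ be close to $\bar x\in S$. Take a dyadic cube $Q\ni x$ whose side $\delta$ satisfies $2\sqrt n\,\delta<d(x,S)\leq4\sqrt n\,\delta$. Then $3Q$ misses $S$, and $Q$ is too small to be bad. Hence $R(x)>\delta^\sigma\geq(d(x,S)/(4\sqrt n))^\sigma$.

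The set of $(c,b)$ for which a given cube is bad is a difference of two closed sets. So the exceptional set in the finiteness assertion is Borel. By Fubini's theorem, it suffices to fix $c^0$ and treat almost every $(t,b)\in\R^2$, where $c=c^0+t\mathbf 1$. After absorbing $c^0$ into $g$, the system reads $G\leq t$, $h=b$, with $G:=\max_ig_i$.

Fix an integer $T\geq1$. Let $\Lambda\geq1$ be a Lipschitz constant for $G$ and $h$ on $K:=[-T-2,T+2]^n$. Choose $\beta$ with
\begin{equation}\label{beta}
n-k<\beta<\sigma\quad\text{and}\quad\beta(n-k)/k<\sigma.
\end{equation}
Let $Q\subset[-T,T]^n$ be dyadic of side $\delta$. Put $\eps:=\delta^\sigma$ and $\eta:=\delta^\beta$, so that $\eps\leq\min\{\eta,\delta^k\}$. Let $E_Q$ be the set of $(t,b)\in[-T,T]\times\R$ for which $Q$ is bad. We show that
\begin{equation}\label{EQ}
|E_Q|\leq C\big(\eps+\eps\delta^n\eta^{1-n/k}+\eta\delta^k\big),
\end{equation}
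with $C$ independent of $Q$.

With $\min\emptyset:=+\infty$, define the lower semicontinuous functions
\begin{align*}
\mu(b)&:=\min\{G(x):x\in Q,\ |h(x)-b|\leq\eps\},\\
\xi(b)&:=\min\{\|\nabla h(x)\|:x\in3Q,\ |h(x)-b|\leq\eps\},
\end{align*}
the second one only when $k>1$. On $E_Q$ we have $\mu(b)\leq t+\eps$ and $\xi(b)\leq\Lambda$. For $k>1$,
\begin{equation}\label{near}
|\{b:\xi(b)\leq s\}|\leq Cs\delta\quad\text{for all }s\geq\delta^{k-1}.
\end{equation}
To see this, let $P$ be the Taylor polynomial of $h$ of degree $l$ at the centre of $Q$. On $3Q$ we have $|h-P|\leq C\delta^k$ and $\|\nabla h-\nabla P\|\leq C\delta^{k-1}$. If $\xi(b)\leq s$, then $b$ is within $\eps+C\delta^k\leq Cs\delta$ of a value $P(x)$ with $x\in3Q$ and $\|\nabla P(x)\|\leq Cs$. So \eqref{near} follows from Lemma \ref{yomdin}.

The following three cases cover $E_Q$.

\emph{Case 1: $\mu(b)\leq t-\eta$.} Take $x$ attaining $\mu(b)$, and let $W$ be the component of $Q\cap\{G\leq t\}$ containing $x$. It is counted by $\mathcal N(t)$. The compact interval $h(W)$ omits $b$, because $Q$ is bad, but it comes within $\eps$ of $b$. For fixed $t$, these $b$ therefore form a set of measure at most $2\eps\mathcal N(t)$. By Lemma \ref{count}, this case contributes at most $C\eps(1+\delta^n\eta^{1-n/k})$.

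\emph{Case 2: $\mu(b)>t-\eta$, and either $k=1$ or $\xi(b)\leq\delta^{k-1}$.} For fixed $b$, the number $t$ lies in $[\mu(b)-\eps,\mu(b)+\eta)$. The admissible $b$ form a set of measure at most $C\delta^k$. For $k>1$ this is \eqref{near}. For $k=1$ it holds because $b$ is within $\eps$ of $h(Q)$, an interval of length at most $C\delta$. This case contributes at most $C\eta\delta^k$.

\emph{Case 3: $k>1$ and $\xi(b)>\delta^{k-1}$.} Then $s<\xi(b)\leq2s$ for one of at most $C\log(2/\delta)$ numbers $s=2^i\delta^{k-1}<\Lambda$ with $i\geq0$. Take $x$ attaining $\mu(b)$, and let $y$ minimize $|h(\cdot)-b|+s\|\cdot-x\|$ on $\R^n$. Then $|h(y)-b|\leq\eps$ and $\|y-x\|\leq\eps/s\leq\delta$, so $y\in3Q$.

If $h(y)\neq b$, minimality gives $\|\nabla h(y)\|\leq s<\xi(b)$, which is impossible. Hence $h(y)=b$, and $G(y)\leq t+\eps+\Lambda\eps/s\leq t+2\Lambda\eps/s$. Since $3Q$ contains no feasible point,
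$$
t<\min\{G(z):z\in3Q,\ h(z)=b\}\leq t+2\Lambda\eps/s.
$$
For fixed $b$, this confines $t$ to an interval of length $2\Lambda\eps/s$. By \eqref{near}, each $s$ contributes at most $C\eps\delta$. The total is at most $C\eps\delta\log(2/\delta)\leq C\eps$.

This proves \eqref{EQ}. Summing over the $C\delta^{-n}$ cubes of side $\delta$ gives
$$
\sum_Q|E_Q|\leq C\big(\delta^{\sigma-n}+\delta^{\sigma-\beta(n-k)/k}+\delta^{\beta-(n-k)}\big).
$$
All three exponents are positive, by $\sigma>n$ and \eqref{beta}. So the sum over $\delta=2^{-j}$ converges. The Borel--Cantelli lemma, applied for each $T$, yields the finiteness assertion.
\end{proof}

The next examples show that the term $(n-k)^2/k$ is necessary, and that two equalities can defeat any prescribed modulus.

\begin{proposition}\label{examples}
Let $1\leq k<n/2$.
\begin{itemize}
\item[\rm(i)] For every $\theta>k/(n-k)^2$ there are $g,h:\R^n\to\R$ of class $\cC^k$ such that, for all irrational $c,b\in(0,1)$, the system $g\leq c$, $h=b$ has a feasible point with no error bound of exponent $\theta$.
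\item[\rm(ii)] Let $\rho:(0,+\infty)\to(0,+\infty)$ satisfy $\rho(t)\to0$ as $t\to0$. There is $h:\R^n\to\R^2$ of class $\cC^k$ such that, for almost every $b\in(0,1)^2$, the system $h=b$ has a feasible point $\bar x$ and infeasible points $x_j\to\bar x$ with $\rho(R(x_j))/d(x_j,S)\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\kappa\in(k,n/2)$ and a large integer $M$, and put
$$
L:=2M,\qquad B:=\lceil L^\kappa\rceil,\qquad A:=\lfloor(M^n-1)/B\rfloor.
$$
As $M\to\infty$, we have $\log_LB\to\kappa$ and $\log_LA\to n-\kappa$. So we may assume $A\geq B$. We use trees with $M_j=M$ and $\lambda_j=1/2$, for which $\gamma_j=L^{-j}/2$.

Cubes will carry rectangles $I\times J\subset[0,1]^2$, and the value $a_Q$ is the upper right corner of the rectangle of $Q$. The root is a \emph{main} cube with rectangle $[0,1]^2$. Each main cube has $AB+1\leq M^n$ children. Of these, $AB$ are main cubes, and they receive the rectangles obtained by cutting $I$ into $A$ and $J$ into $B$ equal parts. The remaining child is a \emph{trap}, and it keeps the rectangle of its parent. Thus a main cube of generation $j$ has $|I|=A^{-j}$ and $|J|=B^{-j}$.

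The descendants of the traps are specified below. In both constructions,
\begin{equation}\label{incr}
\|a_Q-a_{Q^-}\|\leq2B^{2-i}\quad\text{for every $Q$ of generation $i$}.
\end{equation}
This is clear for main cubes and traps. Since $B>L^k$, Lemma \ref{tree} gives a map $F:\R^n\to\R^2$ of class $\cC^k$.

Each $w\in(0,1)^2$ lies in the rectangles of a chain $(Q_j)$ of main cubes. The intersection $\bar x$ of this chain satisfies $F(\bar x)=w$. Let $X_j$ be the trap whose parent is $Q_j$.

(i) Let $i_j\geq0$ be the largest integer with $B^{j+i_j}\leq A^j$. Give each trap of generation $j+1$ another $i_j$ generations of descendants. At each step a cube gets $AB$ children, which keep $I$ and cut $J$ into $AB$ equal parts. Finally, give each resulting cube of generation $j+1+i_j$ a single child, called a \emph{tip}. The tip has no children. Its value is $(\min I,\max J)$, where $I\times J$ is the rectangle of its parent.

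For $1\leq i\leq i_j$, the increments in generation $j+1+i$ of the trap are at most $B^{-j}(AB)^{1-i}$. The increment at a tip, of generation $j+2+i_j$, is $A^{-j}\leq B^{-j-i_j}$. So \eqref{incr} holds.

Put $(g,h):=F$ and $w:=(c,b)$, with $c$ and $b$ irrational. Let $y\in X_j$. If $y\in Q^*$ for a tip $Q$, then $h(y)$ is rational by Lemma \ref{tree}. Otherwise $g(y)=\max I>c$, where $I\times J$ is the rectangle of $Q_j$. Hence $X_j$ contains no feasible point.

Choose a tip in $X_j$ whose parent has $b$ in its second interval, and let $x_j$ be its centre. Then $x_j\to\bar x$ and $g(x_j)<c$. Moreover,
$$
d(x_j,S)\geq\gamma_{j+2}=L^{-j-2}/2\quad\text{and}\quad R(x_j)\leq B^{-j}(AB)^{-i_j}.
$$
Since $i_j=j(\log A/\log B-1)+O(1)$, the second estimate gives
$$
-\log_LR(x_j)\geq j\,\frac{(\log_LA)^2}{\log_LB}-O(1).
$$
An error bound with exponent $\theta$ at $\bar x$ therefore forces $\theta\leq\log_LB/(\log_LA)^2$. The right side tends to $\kappa/(n-\kappa)^2$ as $M\to\infty$. Taking $\kappa$ close to $k$ and then $M$ large proves (i).

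(ii) Choose $i_j\geq1$ so large that $\rho(t)\leq L^{-2j}$ for $0<t\leq B^{-j-i_j}$. Give each trap of generation $j+1$ exactly $i_j$ generations of descendants. At each step a cube gets $AB$ children, whose rectangles are formed as for main cubes. There are no tips and no further traps. Again \eqref{incr} holds.

Put $h:=F$. Each trap has finitely many descendants, so by Lemma \ref{tree} its image lies in finitely many segments. Thus almost every $b\in(0,1)^2$ lies outside the images of all traps. For $w:=b$, the trap $X_j$ then contains no feasible point. Let $x_j$ be the centre of a cube of the last generation in $X_j$ whose rectangle contains $b$. Then $x_j\to\bar x$, $0<R(x_j)\leq B^{-j-i_j}$ and $d(x_j,S)\geq L^{-j-2}/2$. This proves (ii).
\end{proof}

We can now determine the generic exponent in all cases.

\begin{theorem}\label{main}
Let $n\geq2$, $0\leq p<n$, $m+p\geq1$, $k\geq1$ and $\nu:=\min\{n,n-p+1\}$. Let $\Theta$ be the number on the right side of \eqref{formula}.
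\begin{itemize}
\item[\rm(i)] Let $0<\theta<\Theta$, or let $\theta=1$ and $k\geq\nu$. Then every system \eqref{sys} of class $\cC^k$ has, for almost every $(c,b)$, an error bound with exponent $\theta$ at all feasible points.
\item[\rm(ii)] Let $\Theta<\theta\leq1$. Then there is a system \eqref{sys} of class $\cC^k$ such that, for all $(c,b)$ in a set of positive measure, the error bound with exponent $\theta$ fails at some feasible point.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $\nu\geq2$.

(i) \emph{Case 1: $k\geq\nu$.} This is the argument of \cite{SR}. For each set of inequality indices, consider the map formed by the corresponding $g_i$ and all the $h_j$, and suppose it has $q\geq1$ components. If $q>n$, its image is null. If $q\leq n$, then $n-q+1\leq\nu\leq k$, so its critical values are null by Lemma \ref{sard}. Thus for almost every $(c,b)$ the active gradients are linearly independent at all feasible points. Robinson's theorem \cite{Ro} gives \eqref{eb} with $\theta=1$.

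\emph{Case 2: $k<\nu$ and $p\leq1$.} For $p=0$ use Corollary \ref{holder}. For $p=1$ and $m\geq1$ use Proposition \ref{one}. For $(m,p)=(0,1)$, continuity gives $d(x,\{h=b\})=d(x,\{h\leq b\})$ when $h(x)>b$, and symmetrically when $h(x)<b$. So it suffices to apply Corollary \ref{holder} to $h$ and $-h$.

\emph{Case 3: $p\geq2$ and $(\nu+1)/2\leq k<\nu$.} We may assume $m\geq1$, by adding $g_1=0$ with $c_1>0$. Since $n-(p-2)=\nu+1\leq2k$, Lemma \ref{sard} shows that for almost every $b$ one has $\operatorname{rank}\nabla h\geq p-1$ on $h^{-1}(b)$.

Cover the open set $\{\operatorname{rank}\nabla h\geq p-1\}$ by countably many $\cC^k$ charts $(y,z)\in\R^\nu\times\R^{p-1}$ in which, after reordering the equalities, $z=(h_1,\dots,h_{p-1})$. It suffices to treat one chart. By shrinking it and using a cutoff, we may regard $g_i$ and $h_p$ as $\cC^k$ functions on all of $\R^\nu\times\R^{p-1}$.

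Put $\sigma:=1/\theta>\nu$. Since $k>\nu/2$, we have $(\nu-k)^2/k<\nu$. So for each $z$, Proposition \ref{one} applies in $\R^\nu$ to the system
$$
g(y,z)\leq c,\qquad h_p(y,z)=b_p.
$$
The set of $(c,z,b_p)$ for which a given cube is bad is again a difference of closed sets, so Fubini's theorem applies. Hence for almost every $(c,b)$, this system with $z=b':=(b_1,\dots,b_{p-1})$ has an error bound with exponent $\theta$ at all its feasible points.

Near a feasible point of \eqref{sys}, passing from $(y,z)$ to $(y,b')$ moves the point by at most $CR(y,z)$ and leaves a residual of at most $CR(y,z)$. Therefore $d((y,z),S)\leq CR+CR^\theta\leq CR^\theta$ there.

(ii) A counterexample remains one if we add inequalities $0\leq c_i$ with $c_i>0$. It also remains one if we add new variables $z_j$ with equalities $z_j=b_j$, since at points with $z_j=b_j$ the distance and the residual are unchanged.

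Let $k<\nu$, and take the function $\phi$ on $\R^\nu$ from Theorem \ref{lsc}(ii), with $\psi(t)=t^\nu$. The exponent $1/\nu$ fails for $\phi\leq r$. It also fails for $\phi=r$, since $d(x,\{\phi=r\})\geq d(x,S_r)$. Use the inequality if $p=0$, and the equality with $p-1$ new variables if $p\geq1$. This excludes every $\theta\geq1/\nu$.

If $p=1$, $m\geq1$ and $k/(n-k)^2<1/n$, then $k<n/2$, and Proposition \ref{examples}(i) excludes every $\theta>k/(n-k)^2$. Finally, let $p\geq2$ and $k<(\nu+1)/2$. Apply Proposition \ref{examples}(ii) in $\R^{\nu+1}$ with $\rho(t)=t^\theta$, and add $p-2$ new variables.
\end{proof}

\begin{remark}
In the third line of \eqref{formula}, the term $k/(n-k)^2$ is the smaller one exactly when $k<\frac{3-\sqrt5}2\,n$. For locally Lipschitz data and $n\geq3$, one inequality alone or one equality alone has generic exponent $1/n$, whereas the two together have generic exponent $1/(n-1)^2$.
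\end{remark}

\begin{remark}
The exceptional set in Theorem \ref{main}(i) depends only on the constraints and on $\theta$. Outside it, every local minimizer over $S$ of every locally Lipschitz $f$ is a local minimizer of $f+\tau R^\theta$ for large $\tau$. This follows from \eqref{eb}, because a multiple of $d(\cdot,S)$ is an exact penalty.
\end{remark}

\section{Conclusion}

Below the smoothness required by Sard's theorem, the Fr\'echet and Clarke BCQ can fail at almost every level of an interval. Nevertheless, lower semicontinuous inequalities in $\R^n$ have H\"older error bounds at almost every right-hand side, and a power of the residual depending only on $n$ satisfies both strong BCQs. Formula \eqref{formula} gives the optimal exponent when equalities are present. The value $\Theta=1$ is attained, and the values $1/n$ and $1/\nu$ are not. We have not decided whether $\Theta=k/(n-k)^2$ is attained when it is smaller than $1/n$.

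\end{document}
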